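# The Cost of Synthesizing Arithmetic Expressions from Input/Output Examples over a Bounded Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to decide whether some expression, of unrestricted size, satisfies a fixed number $s$ of input/output examples. For expressions over $+,-,*,/,\sqrt{\ }$ whose intermediate values must lie in $\{0,\dots,N\}$, the algorithm of Bārzdiņš, Bārzdiņš, Apsītis and Sarkans takes time of order $N^{2s}$. We reduce this to $N^{s+o(1)}$. Without any unproved hypothesis, we show that no deterministic RAM algorithm achieves $O(N^{s/2-c})$, where $c$ is an absolute constant and $s$ is large enough. The Strong Exponential Time Hypothesis also excludes $O(N^{s-c})$. With numbers in binary, the problem is EXPTIME-complete already for a fixed number of examples and variables. For arbitrary partial algebras given by $|\mathcal K|$ equalities, we prove unconditionally that the time $|\mathcal K|^s$ of the original algorithm is optimal among deterministic algorithms, up to logarithmic factors, for every $s\ge2$.

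## 1 Introduction

Many different expressions take the same values on a given list of examples. A synthesis algorithm can therefore search through tuples of values instead of through expressions. How much of the search can be removed in this way?

In [4] the available operations are given as a partial algebra with $|\mathcal K|$ equalities, and the expressions satisfying $s$ examples are enumerated after setup time about $|\mathcal K|^s$. The main application is arithmetic with bounded intermediate values, in which the formula

$$x=\frac{\sqrt{b^2-4c}-b}{2}$$

was recovered from a few examples. The authors found the setup time too large for practice. They left open whether its dependence on the number of examples can be avoided.

Lower bounds are known for specially constructed operations. Kozik [11] gave a finite algebra in which the existence of a suitable expression is EXPTIME-complete. Swernofsky and Wehar [14] proved that the closely related intersection problem for $s$ tree automata requires a time exponent linear in $s$, without determining that exponent. Like the bounds for games in [1], and the recent nearly quadratic bound for pushdown reachability on multitape Turing machines [3], these results need no hypothesis.

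Such constructions are free to write a program into the operations. The same is true of the EXPTIME-completeness of bounded branching vector addition systems [13], where control states prescribe which additions are permitted. In arithmetic the operations are fixed, any two subexpressions may be combined, and every addition can be undone. NP-completeness is known for a different arithmetic problem, in which each given number is used exactly once [2].

In this paper the question is studied for expressions of unrestricted size. Section 3 halves the exponent for arithmetic over $\{0,\dots,N\}$, from $2s$ to $s$. Section 4 shows that for arbitrary partial algebras no deterministic algorithm improves the exponent in $|\mathcal K|^s$. Section 5 contains the main result: arithmetic itself requires exponent $s/2-O(1)$ from every deterministic algorithm, and $s-O(1)$ under the Strong Exponential Time Hypothesis (SETH). Here the whole program is carried by the examples.

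## 2 Definitions and notations

As in [4], a *$\Sigma$-algebra* $\mathcal K$ is a finite set of equalities $f(a_1,\dots,a_n)=a_0$ which define partial functions on a domain $\mathcal D$. Its *volume* $|\mathcal K|$ is the number of equalities.

The *arithmetic algebra* $\mathcal A_N$, $N\ge4$, has domain $\{0,\dots,N\}$ and signature $\{+,-,*,/,\sqrt{\ },1,2,3,4\}$. An operation is defined exactly when its usual value exists and belongs to the domain. Thus $|\mathcal A_N|=\Theta(N^2)$.

Let $Q$ be a list of $s$ examples with $k$ inputs each. Inputs may coincide; the restriction to distinct inputs is described in [4] as inessential. We regard $Q$ as *input columns* $a_1,\dots,a_k\in\mathcal D^s$ and an *output column* $b\in\mathcal D^s$.

Operations act on columns coordinatewise, and are defined only if they are defined in every coordinate. By $V(Q)$ we denote the least set which contains the input columns and is closed under all operations, including the constants. The list $Q$ is *solvable* if $b\in V(Q)$, that is, if some term satisfies all the examples.

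We write $\mathbf 1$ for a column of ones and $e_j$ for a unit vector. In $\mathcal A_N$ the *complement* of $x$ is $\bar x=N\mathbf 1-x$.

*Example.* In $\mathcal A_{12}$, let the only input column be $x=(0,12,4,5)$. Then $V(Q)$ consists of $x$, $\bar x$ and the thirteen constant columns. In this way a few examples can disable almost all operations.

By an *algorithm* we mean a deterministic unit-cost RAM with the usual arithmetic and logical instructions. For fixed $s$, its words have $O(\log(|\mathcal K|+k))$ bits. The algebra $\mathcal A_N$ is specified by $N$ alone.

SETH [10] states that there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $n$ variables can be decided in time $O(2^{(1-\delta)n})$.

## 3 Fast synthesis of arithmetic expressions

**Theorem 1.** *Let $s$ be fixed. There exists an algorithm which, given $N$ and a list $Q$ of $s$ examples over $\mathcal A_N$, computes $V(Q)$ in time $O(k+N^s\log^{s+1}N)$. If $Q$ is solvable, it outputs a solution as a straight-line program with at most $(N+1)^s$ lines.*

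*Proof.* We maintain a set $V\subseteq V(Q)$, starting with the input columns and the constants. Each inserted column is processed once. We record the operation and the earlier columns from which it was obtained.

The symbols $*,/,\sqrt{\ }$ have only $O(N\log N)$ equalities. We list their $O((N\log N)^s)$ applications to columns and index them by their arguments. Each is performed when its arguments have entered $V$.

For $+$ and $-$ we maintain an undirected graph on $\mathcal D^s$. Every edge has the form $\{x,x+y\}$ with $y\in V$. Whenever one end of an edge is in $V$, the other end is inserted. It suffices to ensure the following at termination:

$$y\in V,\quad x,\,x+y\in\mathcal D^s\quad\Longrightarrow\quad x\text{ and }x+y\text{ are connected.}\tag{1}$$

Indeed, $V$ is a union of components, so (1) makes it closed under both addition and subtraction.

We achieve (1) by a multidimensional form of a union–find method for equations between substrings [6]. For every $\lambda\in\{0,\dots,\lfloor\log_2(N+1)\rfloor\}^s$, let $C_\lambda=\prod_i\{0,\dots,2^{\lambda_i}-1\}$. Keep a partition $\pi_\lambda$ of $\mathcal D^s$, initially into singletons. The procedure $\mathrm{Join}(\lambda,p,y)$ works as follows.

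- If $p$ and $p+y$ are in the same class of $\pi_\lambda$, it returns. Otherwise it merges their classes and continues.
- If $\lambda=0$, it creates the edge $\{p,p+y\}$.
- If $\lambda\ne0$, it chooses $i$ with $\lambda_i>0$ and calls $\mathrm{Join}(\lambda-e_i,p,y)$ and $\mathrm{Join}(\lambda-e_i,p+2^{\lambda_i-1}e_i,y)$.

By induction on $\sum_i\lambda_i$, if two distinct points $p,q$ end in the same class of $\pi_\lambda$, then $p+w$ and $q+w$ are connected for every $w\in C_\lambda$.

To process $y$, put $m_i=N-y_i+1$ and $\lambda_i=\lfloor\log_2m_i\rfloor$. Call $\mathrm{Join}(\lambda,p,y)$ for all $p$ with $p_i\in\{0,m_i-2^{\lambda_i}\}$. The union of these at most $2^s$ boxes $p+C_\lambda$ is $\{x\in\mathcal D^s:x+y\in\mathcal D^s\}$. This proves (1).

There are $O((N\log N)^s)$ merges altogether. A call makes further calls only after a merge, and then at most two. With union by size, each call costs $O(\log N)$. □

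## 4 Lower bound for arbitrary algebras

**Theorem 2.** *Let $\Sigma$ consist of one binary symbol. For every $s\ge2$ there is a constant $c_s$ such that no algorithm decides the solvability of $s$ examples, with $k\le|\mathcal K|$, in a given $\Sigma$-algebra $\mathcal K$ in time $O(|\mathcal K|^s/\log^{c_s}|\mathcal K|)$.*

A solvable list has a solution with at most $|\mathcal K|^s$ levels. So the theorem also bounds the setup time of any enumeration in the sense of [4] which uses the number of levels as weight and reports an empty answer at the end of its setup.

### 4.1 Cube systems

A *cube system* of dimension $n$ has finitely many *names* $P$, and *facts* $P(u)$ with $u\in\{0,1\}^n$. We also read $u$ as a number whose lowest bit is $u_0$. There are two kinds of rules, each applicable at every $u$:

- a *join* derives $P''(u)$ from $P(u)$ and $P'(u)$;
- a *move* derives $P''(u[i:=\xi'])$ from $P(u)$, provided $u_i=\xi$.

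The only axiom is $\mathrm{Start}(0)$. The question is whether $\mathrm{Goal}(0)$ is derivable.

**Lemma 3.** *There is a constant $\kappa$ with the following property for all large $n$. From a RAM program $\Pi$ of at most $n$ bits and an $n$-bit input $x$, one can construct in polynomial time a cube system of dimension $n$ with at most $n^\kappa$ rules. If $\Pi$ halts on $x$ within $2^n/n^3$ steps, using words of at most $n^2$ bits, then the goal is derivable exactly when $\Pi$ accepts.*

The plan of the proof, single-use memory served by a radix routing network, comes from the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [9] and Heath [8]. We give the details because we need the precise form of the rules.

*Proof.* **Single-use memory.** Put $T=2^{n-1}$. We first represent the computation by *records* $R_0,\dots,R_{T-1}$ of polynomial length, and put $R_A=0$ for $T\le A<2^n$. Each $R_t$ with $t<T$ contains an address $A_t$, and:

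- $R_{t+1}=C(R_t,R_{A_t})$ for $t+1<T$, where $C$ is a circuit constructible in polynomial time;
- $A_t\le t$ or $A_t=T+t$;
- the addresses $A_t$ are pairwise distinct.

A record holds the time, the registers, the program counter, working space, a root pointer and one tree node. The RAM memory is a binary tree of depth $n^2$. Its pointers are record numbers, and absent subtrees represent zeros.

To access a cell, read the nodes on its path into the working space. Then write a fresh copy of the path from the bottom up, one node per record, keeping the pointers to the untouched siblings. The nodes that were read become unreachable from the new root, so they are never read again. A step that needs no old record uses the address $T+t$.

One RAM instruction takes $O(n^2)$ records, so $T$ records suffice. After halting, the answer is carried along to $R_{T-1}$.

**Assignments.** We shall use *fields* $X(u)$, of polynomial length, and statements

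$$Y(\varphi(u))\leftarrow F(u,X_1(u),\dots,X_h(u))\quad\text{if }G(u,X_1(u),\dots,X_h(u)).$$

Here $F$ and $G$ are circuits of polynomial size, and $\varphi$ is the identity, the setting of one bit, or $u\mapsto u+1$. A statement can be executed at $u$ once all its arguments have values. Suppose that no field receives two different values at the same point. Then polynomially many statements translate into polynomially many rules, as follows.

Use a name for each assertion "bit $j$ of $X$ equals $\xi$". Moves from the axiom give a name true at all points, and names for the values of the bits of $u$. For each statement, joins with private names check that all argument bits are present. Further joins evaluate $F$ and $G$, with one name for each value of each gate. When the arguments are present and $G$ is true, moves carry the output bits to $\varphi(u)$. For $u+1$ we use one private name per output assertion and carry position. Induction on derivations, in each direction, shows that the derivable assertions about fields are exactly the bits of the assigned values.

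**Routing.** Let $z_j(t)$ be the $n$-bit number which consists of the top $j$ bits of $A_t$, followed by the number of times $t'<t$ whose addresses have the same top $j$ bits. This count fits in $n-j$ bits because the addresses are distinct. Each $z_j$ is injective, $z_0(t)=t$, and $z_n(t)=A_t$.

Let $\mathrm{bit}_j(A)$ be the $(j+1)$st highest bit of $A$. Let $z_{j,i}(t)$ have the low $i$ bits of $z_{j+1}(t)$ and the remaining bits of $z_j(t)$. We claim that

$$t\mapsto(\mathrm{bit}_j(A_t),\,z_{j,i}(t))\quad\text{is injective.}\tag{2}$$

If $t<t'$ have the same image, their addresses share the top $j+1$ bits. Therefore

$$0<z_{j+1}(t')-z_{j+1}(t)\le z_j(t')-z_j(t)<2^i.$$

But the first difference is divisible by $2^i$, a contradiction.

For $0\le i,j<n$ and $\xi\in\{0,1\}$ take the following statements.

1. $\mathrm{Rec}(u)\leftarrow R_0$ if $u=0$.
2. $\mathrm{Req}_0(u)\leftarrow$ the address in $\mathrm{Rec}(u)$.
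3. $\mathrm{Cnt}_j(u)\leftarrow(0,0)$ if $2^{n-j}\mid u$.
4. $\mathrm{Cnt}_j(u+1)\leftarrow\mathrm{Cnt}_j(u)$ with component $\mathrm{bit}_j(\mathrm{Req}_j(u))$ increased by one, if $2^{n-j}\nmid u+1$.
5. $\mathrm{Go}_{j,0,\xi}(u)\leftarrow(A,u,y')$ if $\mathrm{bit}_j(A)=\xi$. Here $A=\mathrm{Req}_j(u)$, and $y'$ consists of the top $j+1$ bits of $A$ followed by component $\xi$ of $\mathrm{Cnt}_j(u)$.
6. $\mathrm{Go}_{j,i+1,\xi}(u[i:=y'_i])\leftarrow(A,y,y')$, where $(A,y,y')=\mathrm{Go}_{j,i,\xi}(u)$.
7. $\mathrm{Req}_{j+1}(u)\leftarrow$ the first component of $\mathrm{Go}_{j,n,\xi}(u)$.
8. Provided $\mathrm{Req}_n(u)$ has a value: $\mathrm{Ans}_n(u)\leftarrow\mathrm{Rec}(u)$ if $u<T$, and $\mathrm{Ans}_n(u)\leftarrow0$ if $u\ge T$.
9. $\mathrm{Back}_{j,n,\xi}(u)\leftarrow\mathrm{Ans}_{j+1}(u)$, provided $\mathrm{Go}_{j,n,\xi}(u)$ has a value.
10. $\mathrm{Back}_{j,i,\xi}(u[i:=y_i])\leftarrow\mathrm{Back}_{j,i+1,\xi}(u)$, where $(A,y,y')=\mathrm{Go}_{j,i+1,\xi}(u)$.
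11. $\mathrm{Ans}_j(u)\leftarrow\mathrm{Back}_{j,0,\xi}(u)$.
12. $\mathrm{Rec}(u+1)\leftarrow C(\mathrm{Rec}(u),\mathrm{Ans}_0(u))$ if $u+1<T$.

The intended values, for $t<T$ and $\xi=\mathrm{bit}_j(A_t)$, are

$$\mathrm{Rec}(t)=R_t,\qquad \mathrm{Req}_j(z_j(t))=A_t,\qquad \mathrm{Ans}_j(z_j(t))=R_{A_t},$$

$$\mathrm{Go}_{j,i,\xi}(z_{j,i}(t))=(A_t,z_j(t),z_{j+1}(t)),\qquad \mathrm{Back}_{j,i,\xi}(z_{j,i}(t))=R_{A_t}.$$

If $h<2^{n-j}$ and at least $h$ addresses have the $j$-bit prefix $p$, then $\mathrm{Cnt}_j(p2^{n-j}+h)$ is to count the two values of $\mathrm{bit}_j$ among the first $h$ of them.

By (2), this table has at most one value per field and point. It is closed under all the statements, so no other values arise.

Conversely, the values belonging to time $t$ are assigned, by induction on $t$. The required counters depend only on earlier times, and statement 8 needs a record only when $A_t\le t$.

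Finally, derive Goal at $T-1$ if the record there accepts, and add moves from Goal to Goal which clear bits. □

**Lemma 4.** *Fix $r\ge1$. No algorithm with $O(n)$-bit words decides in time $O(2^n/n^4)$ all cube systems whose dimension $n$ is divisible by $r$ and which have at most $n^\kappa$ rules.*

*Proof.* Suppose that one does. Consider the program which reads an $n$-bit string $x$ as a padded program text $\Pi$, constructs the system of Lemma 3 for $(\Pi,x)$, decides it, and gives the opposite answer. For large $n$ divisible by $r$, this program obeys the bounds of Lemma 3. On its own padded text it therefore accepts exactly when it rejects. □

### 4.2 Construction of the algebra

*Proof of Theorem 2.* Take a cube system with $s\mid n$, and cut $u$ into blocks $u^1,\dots,u^s$ of $n/s$ bits. Add the trivial joins from Start to Start and from Goal to Goal. Regard a move as having two equal premises.

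For each $h\le s$, each rule $\rho$ with premise names $P,P'$ and conclusion name $P''$, and each block value $v$, include the equalities

$$(h,\rho)\circ(h,P,v)=(h,\rho,v),\qquad (h,\rho,v)\circ(h,P',v)=(h,P'',v').$$

If $\rho$ is a move whose bit lies in block $h$, include them only for those $v$ which pass its test, and let $v'$ be the modified block. Otherwise $v'=v$.

Example $h$ has the inputs $(h,\mathrm{Start},0)$ and $(h,\rho)$ for all $\rho$. Its output is $(h,\mathrm{Goal},0)$. By induction, $V(Q)$ consists exactly of:

- the columns $((h,\rho))_h$;
- the columns $((h,\rho,u^h))_h$, where the first premise of $\rho$ is derivable at $u$ and $u$ passes its test;
- the columns $((h,P,u^h))_h$, where $P(u)$ is derivable.

Thus $Q$ is solvable exactly when the goal is derivable.

We have $2^{n/s}\le|\mathcal K|=O(n^\kappa2^{n/s})$, and the construction takes time $2^{n/s}n^{O(1)}$. With $c_s=\kappa s+4$, the supposed algorithm contradicts Lemma 4. □

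## 5 Lower bounds for arithmetic expressions

**Theorem 5.** *There is an absolute constant $c$ such that, for every $s\ge2c+2$, the following hold for solvability in $\mathcal A_N$ of lists with at most $s$ examples and at most $N$ variables.*

*(a) No algorithm decides it in time $O(N^{s/2-c})$.*

*(b) If SETH holds, no algorithm decides it in time $O(N^{s-c})$.*

*Moreover, there are constants $s_0,k_0$ such that:*

*(c) With $N$ and the examples written in binary, solvability of $s_0$ examples with $k_0$ variables is EXPTIME-complete.*

The examples will have two roles. A constant number of them attach a label to each column and forbid all unwanted operations. The others hold counters. Throughout, $N\ge12$ is a multiple of 6.

### 5.1 Examples that forbid operations

A *diagram* consists of *labels* and of three-element sets of labels, called *triples*. It is built as follows.

- Some labels are *states*. They are partitioned into *clusters* of one or three states. Each cluster of three is a triple.
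- A *link* joins states $p,q$ of different clusters. It contributes three new labels $g,h,g'$ and the triples $\{p,g,h\}$ and $\{h,g',q\}$.
- Every state belongs to at least one and at most three links.

Two distinct labels are *adjacent* if they lie in a common triple. Weightings with a constant sum on every triple, as used below, are familiar from Greechie's diagrams [7].

**Lemma 6.** *There is an absolute constant $c_0$ such that, for every diagram with at most $N$ labels, one can find in polynomial time vectors $\tau(\alpha)\in\{0,\dots,N\}^{c_0}$ with these properties:*

1. *$\tau(\alpha)+\tau(\beta)+\tau(\gamma)=N\mathbf 1$ for every triple $\{\alpha,\beta,\gamma\}$;*
2. *$\tau(\alpha)+\tau(\beta)\le N\mathbf 1$ only if $\alpha$ and $\beta$ are adjacent;*
3. *$\tau(\alpha)\le\tau(\beta)$ only if $\alpha=\beta$;*
4. *each $\tau(\alpha)$ has first entry $N/3$, and has $0$, $N/3+1$ and $N$ among its entries.*

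*Proof.* A *transversal* is a set of labels which meets every triple exactly once. We obtain transversals from the following independent *choices*: one state from each cluster of three, inclusion or exclusion of each single state, and one bit per link. Include $h$ if its bit is 1 and neither $p$ nor $q$ is included. Include $g$ and $g'$ as needed.

Any two nonadjacent labels can be included together. To see this, note that for $h$ it suffices to exclude $p,q$ and set the bit to 1, while for $g$ it suffices to exclude $p$ and set the bit to 0. Two requirements conflict on a state, on a bit, or by including two states of a cluster only when the labels are adjacent. Also, two labels cannot require all three states of a cluster to be excluded, since links join different clusters.

The inclusion of a label depends on at most three choices, its *support*. Each choice belongs to a bounded number of supports. Call two labels *close* if their supports meet. Colour the labels greedily, with a bounded number of colours, so that distinct labels which are close, or close to a common label, have different colours.

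For each colour, take a transversal containing all labels of that colour, and use $N$ times its indicator as a coordinate. This gives property 2 for labels of equal colour, including $\alpha=\beta$. It also gives each label an entry $N$, and hence gives its neighbours an entry 0.

Now take two colours, red and blue. Their labels split into *groups* with disjoint supports, each a single label or a close red–blue pair. Give the groups distinct numbers $t\in\{0,\dots,N\}$, and construct $N$ transversals as follows.

- A single label, or a nonadjacent pair, is included in all of them.
- For an adjacent pair numbered $t$, the red label is included in the first $t$ transversals and the blue label in the others.
- All remaining choices are fixed arbitrarily.

The number of transversals containing each label defines a coordinate. It can be computed without listing the transversals, since each choice changes at most once. A red label in group $t$ and a blue label in group $t'$ have sum at least $N+t-t'$. Add a second coordinate with every $t$ replaced by $N-t$. Then every nonadjacent red–blue pair has sum above $N$ in one of the two coordinates. Doing this for all pairs of colours proves property 2.

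For adjacent labels, property 3 follows from a coordinate in which $\alpha$ has the value $N$. For distinct nonadjacent labels, take a triple $\{\beta,\gamma,\gamma'\}$. By the form of a diagram, a label outside a triple is adjacent to at most one of its members. So we may assume that $\alpha$ is not adjacent to $\gamma$. In some coordinate we then have $\tau(\alpha)>N-\tau(\gamma)\ge\tau(\beta)$.

Finally, partition the labels into three transversals. Place the states first, separating the members of each cluster. Put each $h$ in a part containing neither $p$ nor $q$; the parts of $g$ and $g'$ are then forced. Assign the values $N/3-1$, $N/3$, $N/3+1$ to the parts in all three cyclic orders. Add a first coordinate constantly equal to $N/3$. This gives property 4, and every coordinate satisfies property 1. □

A *labelled vector* is written $\alpha(v)$, where $v\in\{0,\dots,N\}^m$ is its *data*. Starting from some initial labelled vectors, we derive others by the rule

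$$\alpha(v),\ \beta(v')\ \vdash\ \gamma(N\mathbf 1-v-v'),\tag{3}$$

whenever $\{\alpha,\beta,\gamma\}$ is a triple and $v+v'\le N\mathbf 1$. The *column* of $\alpha(v)$ is $(\tau(\alpha),v)$.

**Lemma 7.** *Suppose that distinct derivable vectors with the same label have coordinatewise incomparable data. Let the input columns of $Q$ be $N\mathbf 1$ and the columns of the initial vectors. Then a labelled vector is derivable exactly when its column belongs to $V(Q)$.*

*Proof.* Rule (3) is performed by one addition and one subtraction. For the converse, let $X$ be the set of columns of derivable vectors. Call the members of $X$ and their complements *proper*. We show that the proper and the constant columns together form a closed set.

This set is closed under complement, and $x-y$ is the complement of $\bar x+y$. So subtraction needs no separate treatment. Operations on constant columns give constant columns.

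A proper column $x$ has entries 0 and $N$, and two entries which are consecutive positive integers. Consequently nothing can be divided by $x$, and $\sqrt x$ is undefined. For a constant $\nu$, the sum $x+\nu$ requires $\nu=0$, the product $x*\nu$ requires $\nu\le1$, and the quotient $x/\nu$ requires $\nu=1$. A product of two proper columns has first entry at least $(N/3)^2>N$.

It remains to add two proper columns. Let $x,y\in X$.

- The sum $\bar x+\bar y$ has first entry $4N/3$, so it is undefined.
- The sum $x+\bar y$ requires $x\le y$. Property 3 and the hypothesis give $x=y$, so the sum is constant.
- The sum $x+y$ requires adjacent labels. By (3) it is then the complement of a member of $X$.

The column of a labelled vector is nonconstant and has first entry $N/3$. Hence it belongs to this closed set only if it belongs to $X$. □

### 5.2 Examples that hold counters

Define a linear map $E:\mathbb Z^d\to\mathbb Z^{d+3}$ by appending three entries to its argument, so that $w=E(u)$ satisfies

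$$\sum_jw_j=\sum_jjw_j=\sum_jj^2w_j=0.$$

The appended entries are $-\sum_{j\le d}u_jL(j)$, where $L$ runs over the Lagrange polynomials for the points $d+1,d+2,d+3$. Thus all entries are integers of absolute value at most $(d+2)^3\max_j|u_j|$. Moreover,

$$u\ne0\quad\Longrightarrow\quad E(u)\text{ has at least two negative entries.}\tag{4}$$

This is the usual argument for the moment curve. If $w_j\ge0$ for all $j\ne i$, then $\sum_j(j-i)^2w_j=0$ forces these entries to vanish. Then $\sum_jw_j=0$ forces $w_i=0$.

We use two *registers* $x=(u,u')$ of $d$ integer counters each. Put $E(x)=(E(u),E(u'))$ and $m=2d+6$. Let $W\subseteq\mathbb Z^m$ be the image of this map. Its nonzero members also have at least two negative entries.

**Links.** Each link receives a coordinate $j$, numbers $\sigma,\sigma'\in\{0,\dots,N\}$, and the initial vectors $g(\sigma e_j)$ and $g'(\sigma'e_j)$.

Each label $\alpha$ will have an *offset* $o(\alpha)\in\mathbb Z^m$. We arrange that the offsets of every triple sum to $N\mathbf 1$ modulo $W$, and that the data of every initial vector are congruent to the offset of its label. Then the same congruence holds for all derivable vectors. This has two consequences.

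First, the hypothesis of Lemma 7 holds, by (4).

Second, no new vector with label $g$ or $g'$ is derivable. Indeed, if $g(v)$ is derivable, then $v-\sigma e_j$ lies in $W$ and has at most one negative entry, so it is zero. The entire effect of a link is therefore to connect $p(v)$ and $q(v')$, in both directions, when

$$v+\sigma e_j=v'+\sigma'e_j\le N\mathbf 1.$$

The offsets of $g,h,g'$ can be chosen as required whenever $o(p)+\sigma e_j\equiv o(q)+\sigma'e_j\pmod W$.

An *ordinary* state has offset $(N/2)\mathbf 1$. We abbreviate $p(o(p)+E(x))$ to $p[x]$. Between ordinary states we build the following chains of links. Their intermediate states are private and have the accumulated offsets.

- To add $\pm1$ to counter $i$, add the entries of $\pm E(e_i)$ one coordinate at a time.
- To test $x_i\le\theta$, where $|\theta|\le1$, use one link with $\sigma=\sigma'=N/2-\theta$ on the coordinate holding $x_i$.
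- To test $x_i\ge\theta$, subtract $N/2+\theta$ from that coordinate and add it back.

These chains connect only the indicated pairs of vectors. They connect all such pairs whose counters have absolute value at most $B$, provided

$$N\ge2(d+2)^3B.\tag{5}$$

Links with $\sigma=\sigma'=0$ are *neutral*. We use them to subdivide loops, and to replace a state with more than three links by a path of copies.

**Wires.** A *counter program* is a deterministic program which adds $\pm1$ to counters, branches on their signs, accepts or rejects. The chains above implement its steps, but each step can also be taken backwards. We control this as in symmetric computation [12].

Call a program *clean* if it halts on every input, restores its input whenever it rejects, and computes an injective partial map $f$ by its accepting runs. A *wire* from $p$ to $q$ is a private copy of a clean program. Its initial state is joined to $p$, and its accepting state to $q$, by neutral links.

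Every configuration of a program has at most one successor. So a connected component of its configuration graph contains at most one halting configuration. In a clean program, different inputs lead to different halting configurations. Hence a wire can connect $p[x]$ with $q[f(x)]$, but no other two distinct vectors at its ends.

Some counters of each register, at least one, are reserved as scratch space. A vector is *plain* if these are zero. On plain vectors the maps

$$x\mapsto-x,\qquad (u,0)\mapsto(0,u),\qquad (u,u)\mapsto(u,0)$$

have clean programs of length $O(d)$. These reject other inputs, and move or compare counters one unit at a time. Their accepting runs do not exceed the largest absolute value in the input.

**Lemma 8.** *Let $F_1,\dots,F_R$ be injective partial maps from pairs of plain vectors to plain vectors. Suppose that the maps $(u,u')\mapsto(F_\rho(u,u'),0)$ have clean programs of total length $\ell$. Let $u_0,u_*$ be plain, and let $S$ be the closure of $\{u_0\}$ under the $F_\rho$. Let $B\ge1$ bound in absolute value the entries of $u_0,u_*$ and all counters in accepting runs on $S\times S$.*

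*If $N$ satisfies (5) and exceeds a sufficiently large constant times $d^2\ell$, one can construct, in time polynomial in $d$, $\ell$ and $\log N$, a list of $2d+6+c_0$ examples with $O(d^2\ell)$ variables which is solvable in $\mathcal A_N$ exactly when $u_*\in S$.*

*Proof.* We first build a *pairing device* between ordinary states $J$ and $J^2$. Take a cluster $\{p,q,w\}$. On the two halves of the data, its offsets have the constant values

$$o(p)=(N/2,\,0),\qquad o(q)=(0,\,N/2),\qquad o(w)=(N/2,\,N/2).$$

They sum to $N\mathbf 1$. Since data are nonnegative, (4) forces the second register to be zero at $p$ and the first register to be zero at $q$. Thus the only instances of (3) in this cluster derive one of

$$p[u,0],\qquad q[0,u'],\qquad w[-u,-u']$$

from the other two.

Connect $J$ to $p$ by a chain which subtracts $N/2$ from each coordinate of the second half. Connect $J$ to $q$ by the wire $(u,0)\mapsto(0,u)$, followed by the analogous chain for the first half. Connect $w$ to $J^2$ by the negation wire. The effect of the device is that any two of

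$$J[u,0],\qquad J[u',0],\qquad J^2[u,u']$$

give the third, and nothing else passes between $J$ and $J^2$.

Now take ordinary states $H,H^2$, and $D_\rho,D_\rho^2$ for each $\rho$. Install:

- a pairing device between $H$ and $H^2$;
- a wire for $F_\rho$ from $H^2$ to $D_\rho$;
- a pairing device between $D_\rho$ and $D_\rho^2$;
- a wire $(u,u)\mapsto(u,0)$ from $D_\rho^2$ to $H$.

The initial vectors are $H[u_0,0]$ and those of the links. The second pairing device prevents a value obtained in another way from being run backwards through $F_\rho$.

To verify this, put $S_\rho=F_\rho(S\times S)\subseteq S$ and consider the following register contents.

| State | Contents |
|---|---|
| $H$ | $S\times\{0\}$ |
| $H^2$ | $S\times S$ |
| $D_\rho$ | $S_\rho\times\{0\}$ |
| $D_\rho^2$ | $(S_\rho\times S_\rho)\cup\{(u,u):u\in S\}$ |

The first device and the last wire preserve this table in all directions. The wire for $F_\rho$ preserves it forwards by definition and backwards by injectivity. The second device also preserves it, because a diagonal pair $D_\rho^2[u,u]$ can be combined only with $D_\rho[u,0]$ and then returns that same vector. Hence $H[u,0]$ is derivable only for $u\in S$.

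Conversely, suppose that $H[u,0]$ and $H[u',0]$ are derivable and $F_\rho(u,u')$ is defined. Passing forwards through the four parts derives $H[F_\rho(u,u'),0]$. Condition (5) makes all the required steps available.

It remains to apply Lemmas 6 and 7, with the column of $H[u_*,0]$ as output. There are $O(d\ell)$ instructions and $O(d)$ links per instruction, which gives the stated sizes. □

### 5.3 Completion of the proof

*Proof of Theorem 5.* **(a)** Fix $r\ge2$. Take a cube system of dimension $n$ divisible by $r$, with at most $n^\kappa$ rules. Number its names, and represent $P(u)$ by the plain vector

$$(P,u^1,\dots,u^r,0,\dots,0),$$

where $u^1,\dots,u^r$ are the blocks of $n/r$ bits.

Each rule defines an injective partial map on pairs, since its conclusion determines its premises. A move is again given two equal premises.

This map has a clean program of polynomial length with an absolutely bounded number of scratch counters. The program first checks plainness, signs, names, equality of the blocks and, for a move, the relevant bit. It restores the counters after each check. Only then does it write the conclusion and clear the second register. A bit is reached by repeated halving, with the removed bits saved in another counter, and the block is rebuilt by doubling. On representations of facts, all values are $O(2^{n/r})$.

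For large $n$, Lemma 8 gives an equivalent list with $N=\Theta(2^{n/r})$ and $n^{O(1)}\le N$ variables. It has at most $2r+c_1$ examples, where $c_1$ is an absolute constant. Time $O(N^{r-1})=O(2^{n-n/r})$ for these lists would contradict Lemma 4. Take $r=\lfloor(s-c_1)/2\rfloor$ and any $c\ge c_1+2$.

**(b)** Use a single register and no pairing devices, so that $m=d+3$. Given a CNF formula with $n$ variables, write a counter program of polynomial length which runs through all assignments. It keeps an assignment in $r$ counters of $\lceil n/r\rceil$ bits and tests bits as in (a). Finally it clears the counters, and accepts exactly when it has found a satisfying assignment.

Implement the program by the chains of Section 5.2. The component of its initial configuration contains just one halting configuration. So the accepting configuration is derivable exactly when the formula is satisfiable.

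Lemmas 6 and 7 give a list of at most $r+c_2$ examples, with $c_2$ absolute, $N=\Theta(2^{n/r})$ and polynomially many variables. Time $O(N^{r-1})$ would refute SETH with $\delta=1/r$. Take $r=s-c_2$ and any $c\ge c_2+1$.

**(c)** Membership in EXPTIME follows from Theorem 1. By [5] and padding, some EXPTIME-complete language is accepted by an alternating machine working within the length $n$ of its input. We may assume that universal configurations have two successors, and that there is one final accepting configuration of each length. Encode configurations as numbers in a fixed base.

For each transition from an existential state, take the map $(C',C')\mapsto C$, where that transition leads from $C$ to $C'$. For each universal state and scanned symbol, take the map $(C_1,C_2)\mapsto C$, where $C_1,C_2$ are the two successors of $C$. A specified transition can be undone uniquely, so these are injective partial maps.

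Fixed counter programs compute them with values $2^{O(n)}$, using counters as stacks of digits. The programs are clean if they test the domain condition on copies of the input before changing it.

The closure of the final configuration consists of the configurations from which the machine accepts. Apply Lemma 8 with the initial configuration as $u_*$ and $N=2^{O(n)}$. The programs do not depend on the input, so the numbers of examples and variables are constant. □

## 6 Concluding remarks

The solvable lists constructed in Section 5 have solutions using only $+$ and $-$. Theorem 5 therefore holds for every part of the arithmetic signature which contains these two symbols.

For arithmetic, the unconditional exponent remains between $s/2-c$ and $s$. The factor two is lost in the pairing device, which stores two registers side by side. We have determined the exponent up to an additive constant only under SETH.

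The bound on intermediate values is essential. Over all natural numbers, every noncontradictory list is solvable by polynomial interpolation. Our proofs also use the lower bound 0 of the domain. They cover the natural-number model of [4], but not the intervals with negative numbers used in its experiments.

Finally, the hard lists may have only very large solutions, and the algorithm of Theorem 1 neither minimizes the weight of its solution nor enumerates all solutions. We claim no lower bound for the search for short expressions. If their size is bounded by a polynomial in the input length, the problem lies in NP, where an unconditional superpolynomial bound would separate P from NP.
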